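\documentclass[11pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lip}{\mathrm{Lip}}

\newtheorem{observation}{Observation}

\begin{document}

\title{Welfare Theorems for Unending Sequential Auctions with Heterogeneous Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study an unending sequence of sealed first-price auctions with Poisson arrivals of unit-demand bidders. Each bidder has a private type, of any dimension, that follows a Markov chain and may encode a value, a deadline, a discounting schedule and a risk of removal. We assume a compact type space, continuous primitives, and expected values that die out uniformly with age.

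When past prices are public, we prove two welfare theorems. A time-invariant perfect Bayesian equilibrium exists, and its bids are read off a concave dynamic program. Moreover, \emph{every} symmetric equilibrium maximizes long-run welfare among all priority rules, which rank each bidder by her own history and the histories of past winners. Both theorems extend to pay-your-bid auctions of $\mu$ items per round in which winning bids and their tie-breaks are announced. There, every symmetric equilibrium obtains at least $1-1/\sqrt{2\pi\mu}$ of the long-run first best.

We also measure how closely the one-item auction emulates a posted price. Suppose that demand exceeds supply, that initial values have a density bounded above and away from zero, and that values never rise and fall by at most $\delta$ per round on average. In every symmetric equilibrium, with or without price announcements, long-run welfare is within $O(\delta^{2/3})$ of the frictionless outcome, and prices are within $O(\delta^{1/3})$ of the market-clearing price in root mean square. The welfare rate is exact under uniform discounting.
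\end{abstract}

\section{Introduction}

The classical theory of sequential auctions \cite{milgromweber} has a fixed group of buyers, each described by one number. Bids increase with that number, so the order of the winners is known before the equilibrium is calculated.

Markets for flowers, computing time or blockchain space have no last round and no fixed group of buyers. Ban \cite{ban} modeled them as \emph{unending} first-price auctions with Poisson arrivals. He showed that perfectly patient bidders turn the auction into a posted price, and asked what happens under \emph{bidder uncertainty}, when a waiting bidder may lose value or be removed.

His equilibrium calculation covers one kind of uncertainty, a common and memoryless removal probability, and assumes that prices are not announced. He identifies two obstacles to going further. Announced prices carry information about the bidders who remain. And under almost any other kind of uncertainty the population is heterogeneous, so the highest value need not win: a bidder about to reach her deadline may outbid a patient bidder who values the item more. He regards the first problem as possibly intractable and the second as probably intractable.

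In this work we treat the two together. A bidder's private type follows a Markov chain on a compact space. We require continuity, and that expected values die out uniformly with age. Types need not be ordered, and we assume no single-crossing condition. Arrivals are Poisson, losing bids stay sealed, and ``equilibrium'' means symmetric Bayes--Nash equilibrium.

Our main results are for announced prices.
\begin{itemize}
\item \emph{How to bid} (Theorem \ref{exist}). There is a perfect Bayesian equilibrium whose strategy is the same in every round. It is given by a concave function $\Psi$ that measures the worth of a bidder pool. A bidder bids what the current item is worth, according to $\Psi$, to the bidders ranked below her.
\item \emph{What the auction achieves} (Theorem \ref{welfare}). Every equilibrium has the same long-run welfare, which is the largest that any \emph{priority rule} can achieve. A priority rule may score each bidder using her entire private history and those of all past winners, with no incentive constraints. So the auction is fully efficient whenever some priority rule is.
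\item \emph{Many items} (Theorem \ref{multi}). Both results hold for pay-your-bid auctions with $\mu$ winners per round, when winning bids and their tie-breaking tickets are announced. Every equilibrium then loses at most a fraction $1/\sqrt{2\pi\mu}$ of the long-run first best.
\end{itemize}

The proofs rest on a change of coordinates. Label each bid by the expected number of bids above it, and call this its \emph{slot}. Whatever strategy is played, the winner's slot is exponentially distributed. An auction with random demand and one item thus becomes a market with a known, divisible demand and a random supply. In that market the planner's problem is concave, and equilibrium bids are competitive prices for slots.

We then return to the posted price. Suppose that one item is sold per round, that demand exceeds supply, and that initial values have a density bounded above and away from zero. Suppose also that values never rise, and fall by at most $\delta$ per round on average.
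\begin{itemize}
\item \emph{The posted price always emerges} (Theorem \ref{posted}). In every equilibrium, whatever is disclosed about past prices, the long-run welfare loss is $O(\delta^{2/3})$. Prices are within $O(\delta^{1/3})$ of Ban's posted price in root mean square.
\item \emph{The welfare rate is exact} (Theorem \ref{sharp}). Under uniform discounting, every equilibrium loses $\Theta(\delta^{2/3})$, and a bidder at the threshold gains $\Theta(\delta^{1/3})$ from the uncertainty.
\end{itemize}
We prove existence only with announced prices. Under other disclosure policies, the last two results describe any equilibrium that exists.

\section{Literature Review}

The closest work is \cite{ban}, from which we take the unending auction, the notion of bidder uncertainty and the posted-price benchmark. Kittsteiner, Nikutta and Winter \cite{kittsteiner} solve a finite sequential auction with uniformly declining values. Said \cite{said} studies random arrivals of buyers with one-dimensional types. He finds that sequential second-price auctions cannot deliver the efficient outcome, and constructs an efficient equilibrium of sequential ascending auctions, which reveal the losers' information. Lavi and Segev \cite{lavi} bound the inefficiency of ascending auctions with an activity rule. A separate literature designs the mechanism instead of taking it as given \cite{bergemann,pai,che}. As in the dynamic pivot mechanism \cite{bergemann}, the bidders in our Theorem \ref{exist} receive marginal contributions.

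With heterogeneous bidders, welfare guarantees for first-price auctions are usually approximate. The tight factor for one item is $1-1/e^2$ \cite{jinlu}. Sequential auctions with unit-demand bidders lose at most a constant factor \cite{st12}, and with richer valuations the loss can be unbounded \cite{fls}. Exact efficiency of all equilibria is known for static auctions with i.i.d.\ values \cite{chawla}, and asymptotic efficiency for static auctions with large supply \cite{swinkels,hartline}. Our lower bounds on welfare follow the smoothness method \cite{st13}, which adds revenue to the utility of a chosen deviation. In Theorem \ref{welfare} the deviation loses nothing in the long run. The comparison with the first best uses the correlation-gap argument of Yan \cite{yan}.

That a player in a Poisson population sees her rivals as an outsider does is Myerson's environmental equivalence \cite{myerson98}. Selling ranks in the face of random supply is the idea of priority service \cite{chao}, and bidding for priority is known to be efficient in certain queues \cite{hassin,huberman}. Kamada and Noda \cite{kamada} analyze Bitcoin fees with a continuum of identical users who see the pending bids. Convergence to competitive prices is known for matching markets with many simultaneous auctions \cite{satterthwaite}. A one-third exponent appears in centrally priced queues \cite{kim}, through a trade-off like the one behind our lower bound.

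Section \ref{model} gives the model. Section \ref{announce} treats announced prices, and Section \ref{small} treats small uncertainty. Section \ref{discussion} covers multiple winners and the limits of the results. The proofs are in the Appendix.

\section{Model}
\label{model}

One item is offered in each round $t=1,2,\ldots$. The bidder pool is initially empty. Types lie in a compact metric space $\Theta$, and type $\theta$ has current value $v(\theta)\in[0,1]$, where $v$ is continuous. For a finite measure $m$ we write $|m|$ for its mass and $\ip{h}{m}=\int h\,dm$. A round proceeds as follows.
\begin{enumerate}
\item New bidders arrive. Their types form a Poisson process with intensity measure $\alpha$, of mass $\lambda\in(0,\infty)$.
\item Each bidder privately sees her current type, and either abstains or submits a sealed bid in $[0,1)$. Each bid then receives an independent uniform \emph{ticket}, which breaks ties.
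\item The highest bidder pays her bid, receives utility $v(\theta)$ minus that bid, and leaves. Her bid is the price $p_t$. If nobody bids, the item is lost and $p_t=0$.
\item Independently, each remaining bidder of type $\theta$ moves to a new type drawn from a sub-probability measure $P_\theta$. With the missing probability she is removed, with utility $0$.
\end{enumerate}

Write $Ph(\theta)=\ip{h}{P_\theta}$ and $mP=\int P_\theta\,m(d\theta)$. We assume that $Ph$ is continuous whenever $h$ is. Let $\zeta(\theta)$ be the supremum, over stopping times, of the expected value at which a bidder of type $\theta$ stops, counting a removed bidder's value as $0$. If values never rise, $\zeta=v$. We assume throughout that values die out:
\begin{align}
\label{decay}
\sup_\theta P^k\zeta(\theta)\to0\qquad\text{as }k\to\infty.
\end{align}
It follows that
\[
B_T:=\sum_{k=1}^T\ip{P^k\zeta}{\alpha}=o(T).
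\]

This covers geometric removal, uniform discounting, bounded private deadlines, private discount rates bounded away from zero, and values that move randomly up and down during a bounded lifetime. It covers the general uncertainty model of \cite[Definition 2]{ban}, when values are bounded and the schedules are indexed by age, drawn independently across bidders, and satisfy \eqref{decay}. There the type is the current value together with the remaining schedule.

A bidder knows the date and her own history. She never observes other bidders' arrivals, removals or losing bids. A \emph{disclosure policy} gives her signals that depend on earlier prices, the date, her arrival date and independent noise. We say that \emph{prices are announced} if every bidder sees all earlier prices.

A strategy, possibly mixed and history-dependent, is an \emph{equilibrium} if, when all others use it, it is optimal for a bidder added in any round with a type drawn from $\alpha/\lambda$. This is the usual definition for a Poisson population \cite{myerson98}. We write $\Wel_T$ for the expected sum of the winners' current values in the first $T$ rounds, and $\Rev_T$ for the expected sum of their payments.

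We use the Mecke formula \cite{last}: for a Poisson process $\Pi$ with intensity $\nu$, and $h\ge0$, we have $\E\sum_{y\in\Pi}h(y,\Pi)=\int\E h(y,\Pi\cup\{y\})\,\nu(dy)$. Thus the total utility of one round's arrivals is $\lambda$ times the utility of one added bidder.

\begin{observation}
\label{added}
Until she wins, an added bidder changes nothing that anyone else observes. She therefore bids against the prices of the auction without her, which are independent of her types and her randomization. In equilibrium, for any strategies of bidders added one at a time in rounds $s=1,\ldots,T$,
\begin{align}
\label{deviation}
\Wel_T+B_T\ \ge\ \Rev_T+\lambda\sum_{s=1}^T\E[\text{utility of the bidder added in round }s].
\end{align}
\end{observation}

To see \eqref{deviation}, note that the arrivals of the first $T$ rounds earn $\Wel_T-\Rev_T$ in those rounds and at most $B_T$ afterwards, and that no other strategy would earn them more.

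\section{The Unending Auction with Price Announcements}
\label{announce}

We first solve a planner's problem, and then show that the auction solves it too.

\begin{definition}[Priority Rule]
In each round, a priority rule either excludes a bidder or gives her a real score. The decision is a measurable function of the date, her own history, the histories of earlier winners, and independent random seeds. The highest score wins, with ties broken by ticket.
\end{definition}

Every symmetric strategy, under every disclosure policy, induces a priority rule. So do highest-value-first, earliest-deadline-first and all other index rules. What a priority rule cannot do is make one bidder's score depend on which other bidders are waiting.

\subsection{The Bidder Pool as a Fluid}

\begin{definition}[Schedule]
A schedule for a finite measure $m$ on $\Theta$ is a measure $S$ on $\Theta\times[0,\infty]$ whose first marginal is $m$, and whose second marginal is at most Lebesgue measure on $[0,\infty)$. The second coordinate is the slot. For $z\in[0,\infty)$ we write
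\[
s_z:=S(\,\cdot\times[0,z]),\qquad m^z:=(m-s_z)P+\alpha.
\]
\end{definition}

Think of $m$ as a fluid, lined up in the order of its slots, with slot $\infty$ meaning exclusion. If the supply is $z$, the part $s_z$ is served and the next round starts with $m^z$. Let $U$ be exponentially distributed with mean $1$.

\begin{proposition}[Fluid Equivalence]
\label{fluid}
Under any priority rule, given the histories of earlier winners and any common seeds, the types in the pool in round $t$ form a Poisson process. Its intensity $m_t$ starts at $m_1=\alpha$. The rule induces a schedule for $m_t$ and a cutoff, conditionally distributed as $U$, such that the winner's expected value is $\E\ip{v}{s_U}$ and $m_{t+1}=m_t^U$.
\end{proposition}

The law of the cutoff does not depend on the rule. Both the reward and the next state are affine in the schedule, and this is the source of concavity.

\begin{proposition}[The Worth of a Pool]
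\label{bellman}
There is a concave, non-decreasing, weakly continuous function $\Psi$ on finite measures, with $\Psi(0)=0$ and $\Psi(m+\eta)-\Psi(m)\le\ip{\zeta}{\eta}$ for $\eta\ge0$, such that, with $w:=\Psi(\alpha)$,
\begin{align}
\label{dp}
\Psi(m)+w=\max_S\ \E g(U),\qquad\text{where } g(z):=\ip{v}{s_z}+\Psi(m^z)
\end{align}
and $S$ ranges over the schedules for $m$.
\end{proposition}

We fix one such $\Psi$.

\subsection{The Bidding Function}

A first-price auction can implement a schedule only if earlier slots cost more. This is not obvious here, since types are not ordered and the worth of serving one type depends on who else has been served. It follows from concavity by an ironing argument, in the spirit of \cite{myerson81}.

\begin{proposition}[Slot Prices]
\label{shape}
An optimal schedule $S$ in \eqref{dp} can be chosen, measurably in $m$, so that its finite slots have Lebesgue marginal on an interval $[0,\bar u]$. Its function $g$ is concave, $1$-Lipschitz, strictly increasing on $[0,\bar u]$ and constant afterwards. The function
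\begin{align}
\label{bid}
b(u):=\E[g'(U)\mid U>u]
\end{align}
is continuous, and is strictly decreasing on $[0,\bar u]$, with $b(0)<1$ and $b(\bar u)=0$. Furthermore,
\begin{align}
\label{bid2}
b(u)=w+\Psi(m-s_u)-\Psi\big((m-s_u)P+\alpha\big).
\end{align}
\end{proposition}

In \eqref{bid2}, $m-s_u$ is the pool ranked below slot $u$. The bid is the worth of that pool when it is offered the current item, less its worth when it must wait for the next round.

\begin{theorem}[Bidding with Heterogeneous Uncertainty]
\label{exist}
Suppose that prices are announced. Consider the following strategy, in which a public state $m$ starts at $\alpha$, and $S$ and $b$ are those of Proposition \ref{shape} for the current $m$.
\begin{itemize}
\item A bidder of type $\theta$ draws a slot $u$ from the conditional law $S(du\mid\theta)$. She bids $b(u)$, or abstains if $u=\infty$.
\item After a price $p$, the state becomes $m^z$, where $z\in[0,\bar u]$ solves $b(z)=\min\{p,b(0)\}$.
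\end{itemize}
This strategy is an equilibrium. For a suitable version of the conditional laws it is perfect Bayesian: it is optimal after every history, for the belief that the rivals form a Poisson process with intensity $m$. In state $m$, the total expected utility of any part $\eta\le m$ of the pool is the derivative of $\Psi$ at $m$ in the direction $\eta$.
\end{theorem}

As a check, let every loser be removed, so that $P=0$. Then $\Psi(m)$ is the expected highest value in a Poisson pool with intensity $m$, and \eqref{bid2} is the expected highest value below the bidder's own. This is the textbook first-price bid.

\subsection{Is Every Equilibrium Efficient?}

Theorem \ref{exist} does not exclude other equilibria, which might involve ties, cycles or a dependence on remote history. We control all of them through one identity.

\begin{lemma}
\label{identity}
For the schedule and bids of Proposition \ref{shape}, and every $z\in[0,\bar u]$,
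\[
b(z)+\Big[\ip{v}{s_z}-\int_0^zb(u)\,du\Big]+\Psi(m^z)=\Psi(m)+w.
\]
\end{lemma}

The three terms are the price, the surplus of the fluid that outbids it, and the worth of the next pool. Their sum does not depend on the price. So the strategy of Theorem \ref{exist} secures revenue plus utility of $w$ per round, in the long run, against \emph{any} sequence of prices. In particular it does so against the prices of any other equilibrium.

\begin{theorem}[Every Equilibrium Is an Optimal Priority Rule]
\label{welfare}
Every priority rule has $\Wel_T\le Tw$ for all $T$. If prices are announced, every equilibrium has
\[
Tw-2B_T\ \le\ \Wel_T\ \le\ Tw.
\]
Thus all equilibria have the same long-run welfare per round, $w$, and no priority rule has more.
\end{theorem}

If expected values decay geometrically, or lifetimes are bounded, $B_T$ is bounded. The \emph{total} shortfall over any number of rounds is then at most a constant.

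Let $\OPT_T$ be the first best: the supremum of $\Wel_T$ for a planner who sees the histories of all bidders and allocates as she likes.

\begin{corollary}
\label{firstbest}
Suppose that prices are announced. If some priority rule has welfare $\OPT_T-o(T)$, so does every equilibrium. In all cases, $w\ge(1-1/e)\OPT_T/T$ for every $T$.
\end{corollary}

\section{The Unending Auction with Small Uncertainty}
\label{small}

In this section the disclosure policy is arbitrary. It may reveal nothing, as in the main model of \cite{ban}. We assume that $\lambda>1$ and that a bidder's value never rises. We also assume that a new bidder's value $x$ has c.d.f.\ $F$ and density $f$ on $[0,1]$, with $0<f_-\le f\le f_+$. The positive constants $c$, $C$ and $\delta_0$ depend only on $\lambda$, $f_-$ and $f_+$.

Let $p^*$ solve $\lambda[1-F(p^*)]=1$. This is the posted price $X_{(\lambda)}$ of \cite{ban}. A bidder is \emph{high-value} or \emph{low-value} according as her initial value is above or below $p^*$. Serving exactly the high-value bidders, with no loss of value, yields $\Phi^*:=\lambda\int_{p^*}^1x\,dF(x)$ per round. The \emph{loss} is $\Lambda_T:=\Phi^*-\Wel_T/T$.

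\begin{definition}[Level of Uncertainty]
Let $v_k$ be the value of a random new bidder after $k$ rounds without a win, with $v_k=0$ if she has been removed. The uncertainty is at most $\delta\in(0,1]$ if $\E[x-v_k]\le\delta k$ for every $k$.
\end{definition}

Removal at rate $\delta$, discounting at rate $\delta$ and lifetimes of at least $1/\delta$ all qualify. Since only the average is restricted, a few bidders may be very impatient.

\subsection{A Posted Price in Every Equilibrium}

Let $TM_T$ be the expected number of \emph{misallocated} bidders in the first $T$ rounds. These are the low-value winners, and the high-value bidders who have arrived but not won.

\begin{theorem}[Emergent Posted Price]
\label{posted}
Under the assumptions of this section, let the uncertainty be at most $\delta$. For every disclosure policy, every equilibrium, and all sufficiently large $T$,
\[
\Lambda_T\le C\delta^{2/3},\qquad \frac1T\sum_{t=1}^T\E(p_t-p^*)^2\le C\delta^{2/3},\qquad M_T\le C\delta^{1/3}.
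\]
\end{theorem}

The proof uses a deviation that needs no information: raise the bid along a fixed ladder, one rung per round. However prices are correlated over time, the rung at which the bidder wins is, on average over arrival dates, stochastically no higher than a typical price rounded up to the ladder. Rungs $\delta^{2/3}$ apart near $p^*$, and sparser further away, balance the cost of rounding against the cost of waiting.

\subsection{How Much Do Bidders Gain from Uncertainty?}

With no uncertainty, a bidder with value $x$ has utility $(x-p^*)_+$. Ban \cite{ban} argues that uncertainty helps bidders whose values are not too high. Under discounting we can find the size of the effect in every equilibrium. Let $Z_T(x)$ be the best expected utility available to a new bidder with value $x$, averaged over the arrival rounds $1,\ldots,T$.

\begin{theorem}[Cube-Root Law]
\label{sharp}
Under the assumptions of this section, let $v_k=(1-\delta)^kx$ for all bidders, where $0<\delta\le\delta_0$.
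\begin{enumerate}
\item Every allocation rule, even that of a fully informed planner, has $\Lambda_T\ge c\delta^{2/3}$ for all large $T$.
\item For every disclosure policy and every equilibrium, and all large $T$, low-value bidders win an expected fraction between $c\delta^{1/3}$ and $C\delta^{1/3}$ of the rounds, and
\[
c\delta^{1/3}\le Z_T(p^*)\le C\delta^{1/3}.
\]
\end{enumerate}
\end{theorem}

Since $Z_T$ is $1$-Lipschitz, all bidders within $c\delta^{1/3}/4$ of the threshold, on either side, gain at least $c\delta^{1/3}/2$. Also, under discounting, no mechanism and no disclosure policy can reduce the equilibrium loss by more than a constant factor.

\section{Discussion}
\label{discussion}

\subsection{Multiple Winners}

Now let the $\mu$ highest bids win in each round, each paying its own bid, as in a Bitcoin block. Priority rules and the first best likewise select up to $\mu$ winners. Let $U$ be the $\mu$-th point of a unit-rate Poisson process, and let $p_t$ be the lowest winning bid, or $0$ if there are fewer than $\mu$ bids.

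\begin{theorem}[Multiple Winners]
\label{multi}
Suppose that the winning bids and their tickets are announced. With this $U$, Propositions \ref{fluid}--\ref{shape}, except formula \eqref{bid2}, and Theorems \ref{exist} and \ref{welfare} remain true. Moreover, for every $T$,
\[
w\ \ge\ \Big(1-\frac{e^{-\mu}\mu^\mu}{\mu!}\Big)\frac{\OPT_T}{T}\ \ge\ \Big(1-\frac1{\sqrt{2\pi\mu}}\Big)\frac{\OPT_T}{T}.
\]
\end{theorem}

With $\mu=2000$, every equilibrium is within one percent of the long-run first best, for every type process allowed in Section \ref{model}.

\subsection{Limits of the Results}

The proofs depend on Poisson arrivals and on sealed losing bids. The second assumption fails for transactions broadcast to a public mempool, where a bidder can affect others before she wins.

With announced prices we have shown that long-run welfare is unique, but not that strategies or revenue are. The function $\Psi$ solves a dynamic program, and we do not give it in closed form. Without announcements, a bidder learns privately from her own losses, and the existence of an equilibrium remains open. Finally, Theorem \ref{sharp} shows that the bounds on $\Lambda_T$ and $M_T$ in Theorem \ref{posted} cannot be improved in general. We do not know whether the same is true of the bound on prices.

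\newpage
\appendix

\section{Proof of Proposition \ref{fluid}}

\begin{proof}
Call the conditioning information the \emph{record}. We show by induction that, given the record, the private histories of the bidders in the pool form a Poisson process with finite intensity. This holds in round 1.

Suppose it holds in round $t$. Attaching independent seeds and tickets keeps the process Poisson. Given the record, each score is a function of the bidder's own history and seed. So the (score, ticket) pairs of the included bidders form a Poisson process, with an atomless intensity of some finite mass $a$. Define the slot of a pair as the intensity of the pairs ranked above it, and give excluded bidders slot $\infty$. The finite slots then form a unit-rate Poisson process on $[0,a]$. Hence the intensity $S$ of the (type, slot) pairs is a schedule for $m_t$.

Extend the slot process to $(a,\infty)$ with independent fictitious points, and let $U$ be its first point. A bidder added at slot $u$ wins exactly when $U>u$. By the Mecke formula, the winner's expected value is $\int v(\theta)\Pr(U>u)\,dS=\E\ip{v}{s_U}$.

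Reveal the bidders in the order of their slots. By the strong Markov property, given everything revealed up to $U$, the bidders with slots above $U$ form a Poisson process with the original intensity restricted to those slots. Their types have intensity $m_t-s_U$. Independent transitions and new arrivals preserve the Poisson property, and give the type intensity $(m_t-s_U)P+\alpha$.
\qed
\end{proof}

\section{Proof of Proposition \ref{bellman}}

\begin{proof}
We apply a fixed-point theorem to a compact class of concave functions. Compactness comes from a distance between types, of the kind known as a bisimulation metric \cite{ferns}.

\emph{Step 1: a distance.} Add to $\Theta$ an isolated absorbing type $\dagger$, with value $0$, for removed bidders. For a continuous pseudometric $d$ on $\Theta\cup\{\dagger\}$, let $\Lip(d)$ be the set of functions that vanish at $\dagger$ and are $1$-Lipschitz for $d$. Put
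\[
\|m-m'\|_d:=\max_{h\in\Lip(d)}\ip{h}{m-m'}.
\]
By Arzel\`a--Ascoli, $\Lip(d)$ is compact in the uniform norm, so this quantity is weakly continuous in $(m,m')$. By Kantorovich--Rubinstein duality, it is the least $d$-cost of a coupling of $m$ and $m'$, after their masses are equalized by adding mass at $\dagger$.

Set $d_0=0$ and
\[
d_{n+1}(\theta,\theta'):=\max\big\{|v(\theta)-v(\theta')|,\ \|P_\theta-P_{\theta'}\|_{d_n}\big\}.
\]
These are continuous pseudometrics, increasing in $n$. The functions $\zeta_n:=d_n(\cdot,\dagger)$ satisfy $\zeta_{n+1}=\max\{v,P\zeta_n\}$, so $\zeta_n\le\zeta$. For all $n$ and $k$,
\[
d_{n+k}(\theta,\theta')\le d_n(\theta,\theta')+P^n\zeta(\theta)+P^n\zeta(\theta').
\]
For $n=0$ this is the triangle inequality through $\dagger$. To pass from $n$ to $n+1$, integrate it against a coupling of $P_\theta$ and $P_{\theta'}$ that is optimal for $d_n$. By \eqref{decay}, $d_n$ therefore converges uniformly to a continuous pseudometric $d$, with
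\begin{align}
\label{metric}
|v(\theta)-v(\theta')|\le d(\theta,\theta'),\qquad \|P_\theta-P_{\theta'}\|_d\le d(\theta,\theta'),\qquad d(\cdot,\dagger)\le\zeta.
\end{align}

\emph{Step 2: an invariant class.} Let $\mathcal C$ be the set of concave, non-decreasing functions $\Psi$ with $\Psi(0)=0$ and $|\Psi(m)-\Psi(m')|\le\|m-m'\|_d$. It is non-empty and convex. By Arzel\`a--Ascoli it is compact for uniform convergence on the weakly compact sets $\{|m|\le R\}$.

Let $\mathcal T\Psi(m)$ be the right-hand side of \eqref{dp}. The schedules of mass at most $R$ form a weakly compact set. Since finite slots carry no atoms, $s_z$ is a continuous function of $S$ for each $z$. By dominated convergence $\E g(U)$ is continuous in $S$, so the maximum is attained.

A convex combination of schedules for $m$ and $m'$ is a schedule for the same combination of $m$ and $m'$, and $g(z)$ is concave in $S$. Hence $\mathcal T\Psi$ is concave. It is non-decreasing because extra mass can be put at slot $\infty$.

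For the Lipschitz bound, take a schedule $S$ for $m$ and an optimal coupling of $m$ and $m'$. Give each coupled pair $(\theta,\theta')$ a slot $u$ drawn from $S(du\mid\theta)$, or $u=\infty$ if $\theta=\dagger$. The pairs $(\theta',u)$ with $\theta'\ne\dagger$ form a schedule $S'$ for $m'$. By \eqref{metric}, $\ip{v}{s_z-s'_z}$ is at most the cost of the pairs with $u\le z$, and $\|m^z-(m')^z\|_d$ is at most the cost of the pairs with $u>z$. Adding the two bounds gives $\mathcal T\Psi(m)-\mathcal T\Psi(m')\le\|m-m'\|_d$.

\emph{Step 3: a fixed point.} Since $\mathcal T\Psi(0)=\Psi(\alpha)$, the map $\Psi\mapsto\mathcal T\Psi-\Psi(\alpha)$ sends $\mathcal C$ into itself. It is continuous, because the supremum of $|\mathcal T\Psi-\mathcal T\Psi'|$ on $\{|m|\le R\}$ is at most that of $|\Psi-\Psi'|$ on $\{|m|\le R+\lambda\}$. By the Schauder--Tychonoff theorem it has a fixed point, which solves \eqref{dp}. Finally, $\Psi(m+\eta)-\Psi(m)\le\|\eta\|_d\le\ip{\zeta}{\eta}$.
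\qed
\end{proof}

\section{Proof of Proposition \ref{shape}}

\begin{proof}
For any schedule, $g$ is bounded and continuous. We claim that it is concave for every optimal schedule. Otherwise $g$ lies strictly below its chord on some interval $(u_1,u_2)$. Spread the mass $s_{u_2}-s_{u_1}$ uniformly over that interval, independently of type. The result is a schedule in which $s_z$ is affine on $[u_1,u_2]$ and unchanged elsewhere. As $\Psi$ is concave, the new $g$ lies on or above the chord. As $U$ has a positive density, $\E g(U)$ has strictly increased, a contradiction. Being concave and bounded on $[0,\infty)$, $g$ is also non-decreasing.

For each $R$, the optimal schedules of mass at most $R$ form a compact metrizable set, which the first marginal maps continuously onto $\{|m|\le R\}$. So an optimal schedule can be selected as a Borel function of $m$. We apply two Borel operations to it.

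First close the gaps, replacing each finite slot $u$ by $|s_u|\le u$. The finite slots now have Lebesgue marginal on an initial interval. The new function $\tilde g$ satisfies $\tilde g(|s_u|)=g(u)$, so it is non-decreasing and $\tilde g\ge g$. The new schedule is therefore optimal, and $\tilde g$ is concave. Second, let $\bar u\le|m|$ be the first maximizer of $\tilde g$, and move all slots above $\bar u$ to $\infty$. This leaves $\tilde g$ unchanged. Rename it $g$. It is strictly increasing on $[0,\bar u]$, and it is $1$-Lipschitz because $v\le1$ and $\Psi(m^z)$ is non-increasing in $z$.

The function $b$ is locally absolutely continuous and vanishes from $\bar u$ on. Take $g'$ to be the right derivative. For $u<\bar u$,
\[
b(u)\le g'(u)\Pr(U<\bar u\mid U>u)<g'(u)\le1.
\]
Differentiating \eqref{bid} gives, almost everywhere,
\begin{align}
\label{ode}
b'(u)=r(u)\,[b(u)-g'(u)],
\end{align}
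where $r>0$ is the hazard rate of $U$. So $b$ is strictly decreasing on $[0,\bar u]$.

It remains to prove \eqref{bid2}, and only here do we use that $U$ is exponential. Take the part of $S$ above slot $u$ and shift it down by $u$. This is a schedule for $m-s_u$, with objective $\E g(u+U)-\ip{v}{s_u}$. It is optimal: since $U$ is memoryless, a better one could be spliced into $S$ to improve $S$. Hence $\E g(u+U)=\ip{v}{s_u}+\Psi(m-s_u)+w$. Integration by parts gives $b(u)=\E g'(u+U)=\E g(u+U)-g(u)$, which is \eqref{bid2}.
\qed
\end{proof}

\section{Proof of Theorem \ref{exist}}

We show that no strategy earns more than the right derivative of $\Psi$, and that the prescribed strategy earns at least the left derivative. For $\nu\ge0$, and for $\nu\le m$ in the second case, let
\[
D^+(\nu\mid m):=\lim_{\varepsilon\downarrow0}\frac{\Psi(m+\varepsilon\nu)-\Psi(m)}{\varepsilon},\qquad
D^-(\nu\mid m):=\lim_{\varepsilon\uparrow0}\frac{\Psi(m+\varepsilon\nu)-\Psi(m)}{\varepsilon}.
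\]
By Proposition \ref{bellman} the limits exist and lie in $[0,\ip{\zeta}{\nu}]$. Also $D^+$ is non-decreasing in $\nu$, and $D^+\le D^-$ when both are defined.

\begin{lemma}
\label{marginal}
Fix $m$, with $S$, $g$ and $b$ as in Proposition \ref{shape}. Let $N$ be a finite measure on $\Theta\times[0,\infty]$ with first marginal $\nu$. Put
\[
n_z:=N(\,\cdot\times[0,z]),\qquad \nu^z:=(\nu-n_z)P,\qquad \pi(N):=\int_{u<\infty}\Pr(U>u)\,[v(\theta)-b(u)]\,dN.
\]
Then
\begin{align}
\label{plus}
D^+(\nu\mid m)\ge\pi(N)+\E D^+(\nu^U\mid m^U).
\end{align}
If $N\le S$, then $\nu^z\le m^z$ for all $z$, and
\begin{align}
\label{minus}
D^-(\nu\mid m)\le\pi(N)+\E D^-(\nu^U\mid m^U).
\end{align}
\end{lemma}

\begin{proof}
If $N\le S$, then $\nu-n_z\le m-s_z$, so $\nu^z\le m^z$, and no finite slot is an atom of $N$. For \eqref{plus} we may also assume that there are no such atoms. Indeed, raising each finite slot by an independent uniform amount in $[0,h]$ only increases $\nu^z$, and changes $\pi(N)$ by an amount that vanishes with $h$.

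Take $\varepsilon>0$ for \eqref{plus}, and $-1<\varepsilon<0$ for \eqref{minus}. In both cases $S+\varepsilon N\ge0$, and $\varphi(z):=z+\varepsilon|n_z|$ is an increasing homeomorphism of $[0,\infty)$. The mass of $S+\varepsilon N$ with slots in $[z,z']$ is at most $\varphi(z')-\varphi(z)$. So moving each finite slot $z$ to $\varphi(z)$ turns $S+\varepsilon N$ into a schedule for $m+\varepsilon\nu$. Put
\[
Y:=\varphi^{-1}(U),\qquad \Delta_\varepsilon(z):=\frac{\Psi(m^z+\varepsilon\nu^z)-\Psi(m^z)}{\varepsilon}.
\]
Using this schedule in \eqref{dp}, and the optimality of $S$ for $m$,
\begin{align}
\label{perturb}
\Psi(m+\varepsilon\nu)-\Psi(m)\ \ge\ \E\big[g(Y)-g(U)+\varepsilon\ip{v}{n_Y}\big]+\varepsilon\E\Delta_\varepsilon(Y).
\end{align}

Divide by $\varepsilon$, which reverses the inequality in the second case, and let $\varepsilon\to0$. We have $Y-U=-\varepsilon|n_Y|$, and $g$ is Lipschitz and almost surely differentiable at $U$. By dominated convergence, the first expectation divided by $\varepsilon$ tends to
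\[
\E\big[\ip{v}{n_U}-|n_U|\,g'(U)\big],
\]
which equals $\pi(N)$ by Fubini's theorem and \eqref{bid}.

For the last term, fix $\varepsilon_0$ in the same range as $\varepsilon$. By concavity, $\Delta_\varepsilon\ge\Delta_{\varepsilon_0}$ when $0<\varepsilon<\varepsilon_0$, and $\Delta_\varepsilon\le\Delta_{\varepsilon_0}$ when $\varepsilon_0<\varepsilon<0$. The function $\Delta_{\varepsilon_0}$ is bounded and continuous, so $\E\Delta_{\varepsilon_0}(Y)\to\E\Delta_{\varepsilon_0}(U)$. Letting $\varepsilon_0\to0$ now gives \eqref{plus} and \eqref{minus}.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{exist}]
Let all rivals of a given bidder follow the strategy. Since $b$ is strictly decreasing, they are ranked by the slots they draw, and the price reveals $\min\{U,\bar u\}$. By Proposition \ref{fluid} and Observation \ref{added}, as long as the bidder has not won, her rivals form a Poisson process whose intensity is the public state. This is so whatever her past types and bids.

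A bid above $b(0)$ is worse than $b(0)$, which already wins almost surely. So her choice amounts to a slot $u\in[0,\bar u]\cup\{\infty\}$. If $U>u$ she wins and pays $b(u)$. Otherwise the state becomes $m^U$.

Start in state $m$, with her type distributed according to a measure $\eta\le m$, which we do not normalize. Fix any strategy for her. Given the announcements of the next $k$ rounds, let $N_k$ be the joint measure of her type and slot in the following round, on the event that she is still in the pool. Its first marginal $\nu_k$ starts at $\nu_0=\eta$, and $\nu_{k+1}$ is the measure $\nu^U$ of Lemma \ref{marginal} for $N_k$. Her expected utility is $\sum_{k\ge0}\E\pi(N_k)$. Iterating \eqref{plus}, and using $D^+\ge0$, bounds this by $D^+(\eta\mid m)$.

Now let her use the prescribed strategy. Whenever $\nu_k$ is at most the current state, $N_k$ is at most the current schedule, and so $\nu_{k+1}$ is at most the next state. We can therefore iterate \eqref{minus}. Since $\nu_K\le\eta P^K$,
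\[
D^-(\eta\mid m)\le\sum_{k<K}\E\pi(N_k)+\ip{P^K\zeta}{\eta}.
\]
By \eqref{decay} the last term tends to $0$. So the prescribed strategy earns at least $D^-(\eta\mid m)\ge D^+(\eta\mid m)$. It is therefore optimal, and its utility equals both derivatives. Every state that occurs satisfies $m\ge\alpha$, and taking $\eta=\alpha$ shows that the strategy is an equilibrium.

Taking $\eta=m$ shows that it is optimal, in every state, for $m$-almost every type. To cover the other types, view the bidder's problem as a Markov decision problem with state $(\theta,m)$. The action set $[0,\bar u]\cup\{\infty\}$ is compact, and both the reward and the expected continuation value are continuous in the action. By \eqref{decay}, the finite-horizon values converge uniformly. So the value function is measurable and has a measurable maximizing action, and any strategy that always takes maximizing actions is optimal. Replace $S(du\mid\theta)$ by the maximizing action wherever it is not concentrated on maximizers. In each state this affects an $m$-null set of types, so no schedule changes, and the strategy is now optimal after every history.
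\qed
\end{proof}

\section{Proof of Lemma \ref{identity}}

\begin{proof}
The left-hand side is $b(z)+g(z)-\int_0^zb$. It is absolutely continuous, and its derivative is $0$ by \eqref{ode}, since $r=1$. At $z=0$ it equals $\E g'(U)+g(0)=\E g(U)=\Psi(m)+w$.
\qed
\end{proof}

\section{Proof of Theorem \ref{welfare}}

\begin{proof}
Consider a priority rule. By Proposition \ref{fluid} and \eqref{dp}, the expected value of the winner of round $t$ is at most $w+\E\Psi(m_t)-\E\Psi(m_{t+1})$. Sum over $t\le T$. Since $m_{T+1}\ge\alpha=m_1$, we get $\Wel_T\le Tw$.

Now fix any equilibrium, with prices $p_1,p_2,\ldots$. Let a bidder added in a round $s\le T$ use the strategy of Theorem \ref{exist} through round $T$, and abstain afterwards. She calculates states $m_1,m_2,\ldots$ and cutoffs $z_1,z_2,\ldots$ by applying that strategy's update rule to the announced prices. These states need not describe the actual pool. Let $b_t$ be the bidding function in state $m_t$, so that $p_t\ge b_t(z_t)$.

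Condition on all the prices of the auction without her. By Observation \ref{added}, this does not affect her types or her randomization. Take $\lambda$ times the law of her type in round $t$, on the event that she is still in the pool, and sum over the arrival rounds $s\le t$. We claim that this sum is $m_t$. It is so for $t=1$. If it is so for $t$, the corresponding measure of types and slots is the schedule for $m_t$. Slots below $z_t$ win, slots above $z_t$ lose, and the slot $z_t$ has measure zero. So the sum for round $t+1$ is $m_t^{z_t}=m_{t+1}$.

The total utility of the added bidders in round $t$, weighted by $\lambda$, is therefore the bracket in Lemma \ref{identity} at $z=z_t$. By that lemma it is at least
\[
w+\Psi(m_t)-\Psi(m_{t+1})-p_t.
\]
Since $m_{T+1}\le\sum_{k=0}^T\alpha P^k$, we have $\Psi(m_{T+1})-\Psi(\alpha)\le B_T$. Summing over $t$ and taking expectations, the total is at least $Tw-B_T-\Rev_T$. By \eqref{deviation}, $\Wel_T\ge Tw-2B_T$.
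\qed
\end{proof}

\section{Proof of Corollary \ref{firstbest}}

\begin{proof}
The first statement is immediate from Theorem \ref{welfare}. For the second, take any planner's policy for $T$ rounds, with welfare $TV$. Add a bidder in a uniformly random round, and let $\tau$ be the age at which the planner serves her, or $\infty$ if she is not served. The rest of the market is independent of her types, so $\tau$ is a randomized stopping time of her own type process. By the Mecke formula,
\[
a:=\lambda\Pr(\tau<\infty)\le1,\qquad \lambda\E[v(\theta_\tau);\,\tau<\infty]=V.
\]

We may assume $a>0$. Define a priority rule in which each bidder, using a private seed, is included only at her own stopping time $\tau$, and all scores are equal. In each round $t\ge T$, the included bidders form a Poisson process with mass $a$ and expected total value $V$. One of them is chosen uniformly, so the winner's expected value is $V(1-e^{-a})/a\ge(1-1/e)V$. By Theorem \ref{welfare}, $w\ge(1-1/e)V$.
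\qed
\end{proof}

\section{Proof of Theorem \ref{posted}}

\begin{proof}
\emph{Step 1: accounting.} Put $\Phi(p):=p+\lambda\int(x-p)_+\,dF(x)$. Then $\Phi(p^*)=\Phi^*$, $\Phi'(p^*)=0$ and $\Phi''=\lambda f$, so on $[0,1]$
\begin{align}
\label{convex}
\Phi(p)\ge\Phi^*+\tfrac12\lambda f_-(p-p^*)^2.
\end{align}
If the winner of round $t$ has initial value $x$ and current value $y$, let $\ell_t:=\max\{x,p^*\}-y$. If the item is unsold, let $\ell_t:=p^*$. Let $H$ be the set of high-value bidders who arrive but do not win in the first $T$ rounds. For any allocation rule,
\begin{align}
\label{account}
T\Lambda_T=\E\Big[\sum_{t\le T}\ell_t+\sum_{i\in H}(x_i-p^*)\Big].
\end{align}
All terms are non-negative, and each misallocated bidder contributes at least $|x-p^*|$. For any $\rho>0$, at most $2\lambda f_+\rho$ bidders per round are expected to arrive with values within $\rho$ of $p^*$. Hence $M_T\le2\lambda f_+\rho+\Lambda_T/\rho$, and optimizing over $\rho$,
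\begin{align}
\label{mis}
M_T^2\le8\lambda f_+\Lambda_T.
\end{align}

\emph{Step 2: the ladder.} Let $\sigma:=\delta^{1/3}$ and $\varepsilon:=f_-/8\le1/8$. Consider the points
\[
p^*+j\sigma^2\quad\big(|j|\le\lceil1/\sigma\rceil+1\big),\qquad
p^*\pm\frac1{\varepsilon j}\quad\big(1\le j\le\lceil1/(\varepsilon\sigma)\rceil+1\big).
\]
List the non-negative ones as $a_0<\cdots<a_n$. Then $n\le C/\sigma$ and $a_n>1$. For $p\in[0,1)$, let $\hat p$ be the first of them strictly above $p$. We have
\begin{align}
\label{round}
\hat p-p\le\sigma^2+2\varepsilon(p-p^*)^2.
\end{align}
If $|p-p^*|<\sigma$, this follows from the first family of points. Otherwise $|p-p^*|$ lies between $1/(\varepsilon(j+1))$ and $1/(\varepsilon j)$ for two consecutive points of the second family, whose distance is $1/(\varepsilon j(j+1))\le2\varepsilon(p-p^*)^2$.

\emph{Step 3: the deviation.} A bidder added in round $s$ with initial value $x$ bids $a_k$ at age $k$ as long as $a_k<x$, and abstains afterwards. In terms of the prices without her, let
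\[
\kappa:=\min\{k:a_k>p_{s+k}\}\le n.
\]
If $a_\kappa<x$ and she is not removed first, she wins by age $\kappa$ and pays at most $a_\kappa$. She never pays more than $x$, and her value never rises. So in every case her utility is at least $(x-a_\kappa)_+-(x-v_n)$.

Let $s$ be uniform on $\{1,\ldots,T\}$, and let $p$ be the price of a uniformly random round in that range. For each $k$,
\[
\Pr(a_\kappa>a_k)\le\Pr(p_{s+k}\ge a_k)\le\Pr(p\ge a_k)+\frac nT=\Pr(\hat p>a_k)+\frac nT.
\]
The function $a\mapsto(x-a)_+$ is non-increasing with values in $[0,1]$, and $x$ is independent of the prices. Her expected utility is therefore at least $\E(x-\hat p)_+-\delta n-n/T$.

\emph{Step 4: conclusion.} We have $\Rev_T/T=\E p$. By \eqref{deviation}, \eqref{round} and \eqref{convex}, as $T\to\infty$,
\begin{align*}
\Wel_T/T&\ge\E\Phi(p)-\lambda\E(\hat p-p)-\lambda\delta n-o(1)\\
&\ge\Phi^*+\tfrac14\lambda f_-\E(p-p^*)^2-\lambda\sigma^2-\lambda\delta n-o(1).
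\end{align*}
Since $\delta n\le C\sigma^2$, for large $T$ we get $\Lambda_T+\tfrac14\lambda f_-\E(p-p^*)^2\le C\delta^{2/3}$. Both terms are non-negative, which gives the first two bounds. The third follows from \eqref{mis}.
\qed
\end{proof}

\section{Proof of Theorem \ref{sharp}}

\begin{proof}
Note that $p^*\ge(\lambda-1)/(\lambda f_+)$. Fix any allocation rule. Let $L_T\le M_T$ be the expected fraction of the first $T$ rounds won by low-value bidders. Let $A_t$ be the age of the winner of round $t$, with $A_t=\infty$ if the item is unsold. For any positive integer $K\le1/\delta$,
\begin{align}
\label{age}
\ell_t\ge p^*\big[1-(1-\delta)^{A_t}\big]\ge\tfrac12p^*\delta\min\{A_t,K\}.
\end{align}

Consider a window of $K$ consecutive rounds. The number $J$ of high-value bidders who arrive in it is Poisson with mean $K$, and by Stirling's bound
\[
\E(K-J)_+=\frac{K^{K+1}e^{-K}}{K!}\ge\frac{\sqrt K}{e}.
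\]
At least $(K-J)_+$ rounds of the window are won by a low-value bidder, or unsold, or won by a bidder who arrived before the window. A round belongs to at most $K$ windows, and round $t$ is of the last two kinds in at most $\min\{A_t,K\}$ of them. Sum over the $T-K+1$ windows in the first $T$ rounds, and use \eqref{age} and \eqref{account}. For large $T$,
\begin{align}
\label{window}
KL_T+\frac{2\Lambda_T}{p^*\delta}\ge\frac{\sqrt K}{3}.
\end{align}

For item 1, take $K=\lceil\delta^{-2/3}\rceil$. By \eqref{window}, either $\Lambda_T\ge p^*\delta\sqrt K/12$ or $L_T\ge1/(6\sqrt K)$. In the second case, \eqref{mis} gives $\Lambda_T\ge1/(288\lambda f_+K)$. In both cases $\Lambda_T\ge c\delta^{2/3}$.

For item 2, the uncertainty is at most $\delta$, so Theorem \ref{posted} gives $\Lambda_T\le C\delta^{2/3}$ and $L_T\le C\delta^{1/3}$. Take $K=\lceil C'\delta^{-2/3}\rceil$, with $C'$ so large that the second term of \eqref{window} is at most $\sqrt K/6$. For small $\delta_0$ we have $K\le1/\delta$, and so $L_T\ge1/(6\sqrt K)\ge c\delta^{1/3}$.

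Finally, fix an arrival round. Any bidding plan gives a bidder with initial value $x$ the utility $xq$ minus an expected payment, where $q\in[0,1]$ is the expectation of $(1-\delta)^{\text{age}}$ on the event that she wins. Her best utility is thus convex and $1$-Lipschitz in $x$, and is $0$ at $x=0$. For almost every $x$, its derivative is the $q$ of her equilibrium plan. Writing $\bar q(x)$ for the average of this $q$ over the arrival rounds,
\[
Z_T(p^*)=\int_0^{p^*}\bar q(x)\,dx.
\]
Now $\lambda\int_0^{p^*}\bar q(x)f(x)\,dx$ counts the low-value winners per arrival round, weighted by their discount factors. By the first inequality in \eqref{age}, it is at least $L_T-\Lambda_T/p^*$. It is at most $L_T+\lambda/(\delta T)$, where the second term covers wins after round $T$. For small $\delta_0$ and large $T$ both bounds are of order $\delta^{1/3}$. Since $f_-\le f\le f_+$, so is $Z_T(p^*)$.
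\qed
\end{proof}

\section{Proof of Theorem \ref{multi}}

\begin{proof}
In the proof of Proposition \ref{fluid}, let $U$ be the $\mu$-th point of the slot process. An added bidder at slot $u$ again wins exactly when $U>u$, and the rest of that proof is unchanged. The proofs of Propositions \ref{bellman} and \ref{shape}, apart from \eqref{bid2}, use only that $U$ has a positive density. The same is true of the proofs of Theorem \ref{exist} and of the upper bound in Theorem \ref{welfare}. The higher winning bids say nothing more about the remaining pool once the cutoff is known.

In the proof of Corollary \ref{firstbest} we now have $a\le\mu$, and the factor $(1-e^{-a})/a$ becomes $\E\min\{J,\mu\}/a$, where $J$ is Poisson with mean $a$. The numerator is concave in $a$ and vanishes at $0$, so the factor is smallest at $a=\mu$. There it equals $1-e^{-\mu}\mu^\mu/\mu!$, and Stirling's bound gives the last inequality of the theorem.

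Only the lower bound in Theorem \ref{welfare} needs a new argument, because Lemma \ref{identity} is special to $\mu=1$. We let the added bidders buy the planner's slots at the equilibrium's prices.

\emph{Equilibrium slot prices.} Fix an equilibrium. The announced bids and tickets reveal which (bid, ticket) pairs lost. So the induction in Proposition \ref{fluid} applies with the public history as the record. Given that history, let $\beta_t(u)$ be the bid at slot $u$ in round $t$, with $\beta_t=0$ beyond the total bidding mass. This function is non-increasing and publicly known. The cutoff $U_t$ is conditionally distributed as $U$, and $p_t=\beta_t(U_t)$. By the Mecke formula, the conditional expected revenue is
\[
R_t=\int_0^\infty\Pr(U>u)\,\beta_t(u)\,du.
\]
Call a maximal interval of positive length on which $\beta_t$ is constant a \emph{flat}. There are countably many flats. The price reveals the flat that contains $U_t$, or $U_t$ itself if it is in no flat.

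\emph{Simulated cutoffs.} Before round $t$, the added bidder draws for each flat $I$ an independent point $Y_I$, with the law of $U$ given $U\in I$. After the round she sets $\tilde U_t:=Y_I$ if $U_t\in I$, and $\tilde U_t:=U_t$ if $U_t$ is in no flat. Given the earlier announcements and draws, $\tilde U_t$ is distributed as $U$. She simulates the rounds before her arrival in the same way. Starting from $m_1=\alpha$, she sets $m_{t+1}:=m_t^{\tilde U_t}$, using the optimal schedules. As only expectations matter, we may use the same draws for all arrival rounds.

\emph{The deviation.} Fix $\varepsilon\in(0,1)$. In each round $t\le T$ she draws a slot $u$ from the optimal schedule $S$ for $m_t$, given her type. She abstains if $u=\infty$, and otherwise acts as follows.
\begin{itemize}
\item If $u$ is in no flat, she bids $\beta_t(u)$.
\item If $u$ is in a flat $I$ and $u<Y_I$, she bids $\beta_t(u)+\varepsilon[1-\beta_t(u)]$.
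\item If $u$ is in a flat $I$ and $u\ge Y_I$, she bids $(1-\varepsilon)\beta_t(u)$, or abstains if $\beta_t(u)=0$.
\end{itemize}
She abstains after round $T$. Almost surely, for all small $\varepsilon$, she wins exactly when $u<\tilde U_t$. This holds by construction when $u$ and $U_t$ share a flat. Otherwise $\beta_t(u)\ne p_t$ almost surely, and $U_t$ and $\tilde U_t$ lie on the same side of $u$. By bounded convergence, as $\varepsilon\to0$ her expected utility tends to that of a bidder who wins exactly when $u<\tilde U_t$ and pays $\beta_t(u)$.

For such bidders, the induction in the proof of Theorem \ref{welfare} shows that their total type measure in round $t$ is $m_t$. Their total conditional expected utility in that round is
\[
\int_{u<\infty}\Pr(U>u)\,[v(\theta)-\beta_t(u)]\,dS\ \ge\ \E\ip{v}{s_U}-R_t,
\]
because the slot marginal of $S$ is at most Lebesgue measure. Since $S$ is optimal in \eqref{dp}, the expected sum over $t\le T$ is at least
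\[
Tw+\Psi(\alpha)-\E\Psi(m_{T+1})-\Rev_T\ \ge\ Tw-B_T-\Rev_T.
\]
Observation \ref{added} holds for any $\mu$, so \eqref{deviation} gives $\Wel_T\ge Tw-2B_T$.
\qed
\end{proof}

\end{document}
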